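# Main-Effect Restricted Latent Class Models for Two Nominal Items: O(K) Options Generically Identify K Independent or Pairwise Interacting Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability conditions for restricted latent class models (RLCMs) with $K$ binary attributes typically require about $2K$ items. We study the multinomial logit RLCM with only two nominal items, each having $M$ options, free main effects and no interactions, with $K\ge2$ known. Suppose that the attributes are independent, or follow a pairwise log-linear or multivariate probit model. We prove that the smallest $M$ giving generic identifiability within the model is of order $K$. One table with $O(K^2)$ cells then determines all $2^K$ latent classes and the attributes that index them. For a $d$-parameter attribute model satisfying a spread condition, the order is $K+\sqrt d$ when $K$ is large and $d\le 2^K/K^3$. For an unrestricted attribute distribution, the smallest $M$ is $2^{K/2}+\Theta(K)$. The main proof uses the symmetry of the cross-derivatives of logit probabilities to reduce global identifiability to a linear rank condition.

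**Key words:** restricted latent class models, nominal response data, cognitive diagnosis, generic identifiability, two-way tables.

## 1. Introduction

Nominal RLCMs are attractive because the options of a single item can carry information about many attributes (Chen & Zhou, 2017). Liu and Culpepper (2024) developed an exploratory version with a multinomial logit link and gave strict and generic identifiability conditions. Their conditions require $2K+1$ items however many options the items have, because their proof collapses $2K$ of the items to binary responses. This leaves open how far options can take the place of items.

Most related theory divides the items into three groups, often in order to apply Kruskal's (1977) theorem (Allman et al., 2009; Xu, 2017; Fang et al., 2019; Chen et al., 2020; Gu & Xu, 2021). Bowers and Culpepper (2024) exploit the number of response levels, but still use three groups, two of which have at least as many response patterns as there are classes. Recent work dispenses with single-attribute items (Lee & Gu, 2025; Lin & Xu, 2026; Zhang et al., 2026), using tests whose length grows with $K$.

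Two results are closest to ours. Gu (2022) showed that two single-attribute items per attribute suffice exactly when no attribute is independent of the rest. Sahani (2026) identified latent variables with exponential-family posteriors from three or more continuous observations.

With two items in total, the data form a matrix and Kruskal's theorem does not apply. The unrestricted latent class model is then unidentified even with two classes (Gilula, 1979). If the items have only $O(K)$ options, the rank of the matrix is also exponentially smaller than the number of classes.

We show that two items nevertheless suffice in the main-effect model. Our main result, Theorem 3, shows that for common attribute models the number of options needed is within a constant factor of the number required by counting parameters. The result is global: for almost every parameter value, the model contains no other explanation of the table, apart from relabelings of the attributes.

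Section 2 describes the model and Section 3 states the results. Section 4 applies them to standard attribute distributions, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2. Overview of the Model for Two Nominal Responses

### 2.1. Main-Effect RLCMs

Let $K\ge2$ and $\mathcal C=\{0,1\}^K$. Let $U$ be the space of affine functions on $\mathcal C$, which has dimension $K+1$. Both items have options $0,\dots,M-1$, with $M\ge 2$. We call the options $i$ of the first item *rows* and the options $l$ of the second item *columns*.

Their logits are $\beta_i,\beta'_l\in U$, with $\beta_0=\beta'_0=0$, and $B$ collects them. Put
$$x_i=e^{\beta_i},\quad y_l=e^{\beta'_l},\quad Z=\sum_i x_i,\quad Z'=\sum_l y_l,\quad \theta_i=\frac{x_i}{Z},\quad \theta'_l=\frac{y_l}{Z'}.$$
These are all functions of the profile $\alpha\in\mathcal C$. The responses are independent given $\alpha$, which has a positive distribution $\pi$. The observed table is therefore
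$$P_{il}=\sum_\alpha\pi(\alpha)\theta_i(\alpha)\theta'_l(\alpha)=\langle x_iy_l\rangle_w,\qquad w=\frac{\pi}{ZZ'},\quad \langle f\rangle_w=\sum_\alpha w(\alpha)f(\alpha).\tag{1}$$
This is the model of Liu and Culpepper (2024) with $J=2$, all main effects active and all interactions inactive.

### 2.2. Models for the Attributes

An *attribute model* of dimension $d$ is a real analytic map $\lambda\mapsto\pi(\lambda)$ from a connected open set $\Lambda\subseteq\mathbb R^d$ to the positive distributions on $\mathcal C$, whose derivative is injective somewhere. The unrestricted model has $d=2^K-1$.

**Definition 1.** An attribute model is *$\delta$-spread* if, at some $\lambda$, the derivative of $\pi$ in every nonzero direction has at least $\delta2^K$ nonzero entries.

Section 4 verifies this condition for standard models.

## 3. Identifiability Issue

### 3.1. Model Identifiability

The parameter is $\eta=(\lambda,B)\in\Omega=\Lambda\times U^{2M-2}$. A *relabeling* permutes the attributes and exchanges the two levels of some of them.

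**Definition 2.** A point $\eta$ is *identifiable* if every $\bar\eta\in\Omega$ with $P(\bar\eta)=P(\eta)$ has $(\bar\pi,\bar B)$ equal to a relabeling of $(\pi,B)$. It is *locally identifiable* if $P$ is one-to-one near $\eta$. The model is *generically identifiable* if Lebesgue-almost every $\eta\in\Omega$ is identifiable.

**Theorem 1 (Local Identifiability).** *Consider any attribute model of dimension $d$.*

*(a) Generic identifiability requires $M\ge K+1+\sqrt{K^2+d}$.*

*(b) If $M\ge\max\{2K+1,\lceil\sqrt d\,\rceil\}+2K+2$, then at almost every $\eta$ the derivative of $P$ is injective and $\eta$ is locally identifiable.*

### 3.2. Generic Identifiability

For $u\in U$ and $i\ge1$, let $\partial_{i,u}$ be the direction in $\Omega$ that adds $u$ to $\beta_i$. Put $\partial_{0,u}=-\sum_{i\ge1}\partial_{i,u}$. Differentiating (1) gives
$$\partial_{i,u}P_{i'l}=\sum_\alpha\pi\,u\,\{\mathbb 1(i=i')\theta_i-\theta_i\theta_{i'}\}\,\theta'_l ,\tag{2}$$
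which is symmetric in $i$ and $i'$. This symmetry is classical in discrete choice theory (McFadden, 1981). Any competing parameter value must obey it too.

**Definition 3.** Let $\dot\eta^{(0)},\dots,\dot\eta^{(M-1)}$ be directions at $\eta$, and let $\dot P^{(i)}$ be the derivative of $P$ along $\dot\eta^{(i)}$. The directions form a *symmetric family* if
$$\dot P^{(i)}_{i'l}=\dot P^{(i')}_{il}\qquad\text{for all }i,i',l.\tag{3}$$
The families $(\partial_{i,u})_i$, for $u\in U$, are called *standard*.

**Theorem 2 (Rank Criterion).** *Let $M\ge3$ and consider any attribute model. If every symmetric family at one point of $\Omega$ is standard, then the model is generically identifiable.*

**Remark 1.** The hypothesis says that the linear system (3) has nullity $K+1$. For a given design, one rank computation can therefore certify generic identifiability. The proof starts from the fact that two decompositions of a generic point share a tangent space, as in work on tensors (Chiantini & Ottaviani, 2012). System (3) is a partial prolongation of that space in the sense of Bryant et al. (1991).

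### 3.3. Identifiability Conditions

**Theorem 3 (Generic Identifiability).** *For every $\delta>0$ there is a constant $C$ with the following property. Let $K\ge C$, and consider a $\delta$-spread attribute model of dimension $d\le2^K/K^3$. The two-item main-effect RLCM is generically identifiable whenever*
$$C(K+\sqrt d)\le M\le 2^K/K^3 .$$

By Theorem 1(a), the order $K+\sqrt d$ cannot be improved. The unrestricted attribute model needs a separate argument.

**Theorem 4 (Unrestricted Attribute Distribution).** *Let $\pi$ be unrestricted.*

*(a) Write $x_i=c_i\prod_kp_{ik}^{\alpha_k}$. Suppose that the $M\times3^K$ matrix with entries $\prod_kp_{ik}^{\gamma_k}$, $\gamma\in\{0,1,2\}^K$, has rank $3^K$, and likewise for the second item. Then $(\pi,B)$ is identifiable if and only if no attribute is independent of the others given the two responses. If $M\ge3^K$, then for every $\pi$ these conditions hold for almost every $B$.*

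*(b) The model is generically identifiable if $M\ge\max\{2K+1,\lceil2^{K/2}\rceil\}+2K+3$.*

**Remark 2.** Part (a) is a counterpart of Gu's (2022) blessing of dependence. Here the relevant dependence is in the posterior, which is proportional to $wx_iy_l$. The denominators $Z$ and $Z'$ generically create it even when the attributes are independent in the population.

## 4. Applications

A nonzero multilinear polynomial of degree at most $r$ is nonzero on at least a fraction $2^{-r}$ of $\mathcal C$. To see this, choose a monomial of top degree. The polynomial remains nonzero however the variables outside that monomial are fixed.

**Example 1.** In the log-linear model of order $r$ (e.g., Xu & von Davier, 2008), $\log\pi$ is a polynomial of degree at most $r$. So is $\dot\pi/\pi$, and the model is $2^{-r}$-spread. The case $r=1$ is independence, with $d=K$. The case $r=2$ is the pairwise model, with $d=K(K+1)/2$.

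**Example 2.** In the multivariate probit model, $\alpha_k=\mathbb 1(W_k\ge t_k)$ for jointly normal standardized variables $W_k$, with unknown thresholds and correlations. Again $d=K(K+1)/2$. At zero correlation, the derivatives of $\log\pi$ are $-h_k$ and $h_kh_{k'}$, where $h_k=E(W_k\mid\alpha_k)$. These are linearly independent polynomials of degree at most two, so the model is $1/4$-spread.

**Corollary 1.** *Let $M^*(K)$ be the smallest $M$ for which the two-item main-effect RLCM is generically identifiable.*

1. *For independent, pairwise log-linear or multivariate probit attributes, $2K+2\le M^*(K)\le C_0K$ for all $K\ge2$, where $C_0$ is an absolute constant.*
2. *For log-linear attributes of fixed order $r\ge2$, $M^*(K)=\Theta(K^{r/2})$.*
3. *For unrestricted attributes, $M^*(K)=2^{K/2}+\Theta(K)$.*

In case 1, Theorem 1(b) shows that $4K+3$ options already give local identifiability almost everywhere.

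## 5. Discussion

For identification of the main-effect model, options can replace all but two of the items. Under the attribute models in Corollary 1(1), the total number of options needed has the same order as in a binary test of $2K+1$ items, yet each respondent makes only two choices.

The results have four limits.

- The constant in Theorem 3 is large and has not been optimized. The upper limit on $M$ comes from the proof.
- Interactions are excluded. A prescribed sparse pattern of main effects is a null set in $\Omega$, so only Theorem 4(a) can apply to it.
- Competing parameters have the same $K$ and belong to the same attribute model.
- The results concern population parameters. They give no sample size guarantee, and two responses carry at most $2\log_2M$ bits about an individual's profile.

## Appendix A. Proof of Theorems

### Preliminary Results

We use repeatedly that a nonzero real analytic function on a connected open set has a null zero set (Mityagin, 2020).

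Let $\alpha^k$ be $\alpha$ with attribute $k$ flipped, and put $f^{[k]}(\alpha)=f(\alpha^k)$. Distance on $\mathcal C$ is Hamming distance. A *face* is a subset of $\mathcal C$ obtained by fixing some attributes.

Let $X$ be the smooth manifold of nonzero product functions $\prod_kf_k(\alpha_k)$. Its tangent space $T_x$ at $x$ has dimension $K+1$ and does not change when $x$ is rescaled. An option *lies on* the face $\Phi$ if it has the form $x=\mathbb 1_\Phi e^{\beta}$ with $\beta\in U$. It is *positive* if $\Phi=\mathcal C$. For an option on $\Phi$,
$$T_x=\{ux:u\in U\}\oplus\operatorname{span}\{x^{[k]}:k\text{ is fixed by }\Phi\}.\tag{A1}$$
In particular, for a vertex $v\in\mathcal C$, the space $T_{\mathbb 1_v}$ consists of all functions supported within distance one of $v$. Options on $\Phi$ are limits of positive options, and each $\mathbb 1_v$ with $v\in\Phi$ is a limit of options on $\Phi$.

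Formula (1) remains smooth at such options because $Z,Z'\ge1$. A direction has components $\dot\pi$, $\dot x_i\in T_{x_i}$ and $\dot y_l\in T_{y_l}$, with $\dot x_0=\dot y_0=0$. It gives
$$\dot P_{il}=\langle\dot x_iy_l+x_i\dot y_l+\omega x_iy_l\rangle_w,\qquad\omega=\frac{\dot\pi}{\pi}-\frac{\dot Z}{Z}-\frac{\dot Z'}{Z'}.\tag{A2}$$

**Remark 3 (Specialization).** If the coefficients of a homogeneous linear system are analytic on a connected open set, its nullity is minimal at almost every point. Nullity cannot decrease on passing to a limit. To bound the generic nullity, it therefore suffices to bound it for one limiting system. We may rescale equations and unknowns before taking the limit. We may also move options to vertices, since $T_x$ is continuous on $X$.

Let $e_k$ be the $k$th unit vector, and put $\mathcal V=\{\mathbf 0,\mathbf 1\}\cup\{e_k,\mathbf 1-e_k:k\le K\}$. Consider the condition
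$$w(e_k)\,w(\mathbf 1-e_k)\ne w(\mathbf 0)\,w(\mathbf 1)\qquad\text{for all }k.\tag{A3}$$
It can always be arranged by changing $w(\mathbf 0)$ alone.

**Lemma 1.** *Let $w>0$ satisfy (A3), let $n\ge2K+1$, and let $E$ be a space of functions on $\mathcal C$ with $\dim E\le n^2$. There are positive options $a_1=1,a_2,\dots,a_n$ and $b_1=1,b_2,\dots,b_n$ with the following property.*

*Take as rows the $a_i$ and the $\mathbb 1_v$, $v\in\mathcal V$, and as columns the $b_l$ and the same $\mathbb 1_v$. Give each row $x$ a vector $\dot x\in T_x$ and each column $y$ a vector $\dot y\in T_y$, and let $\omega$ be any function. Suppose that $\langle\dot xy+x\dot y+\omega xy\rangle_w=0$ in every cell. Then there are $u,u'\in U$ such that $\dot x=ux$ for all rows and $\dot y=u'y$ for all columns. If moreover $\omega+u+u'\in E$, then $\omega+u+u'=0$.*

*Proof.* Write $a_i=\prod_kp_{ik}^{\alpha_k}$. We choose the options so that:

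- (i) the $2K+1$ vectors $(1)_i$, $(p_{ik})_i$, $(1/p_{ik})_i$ are linearly independent, and likewise for the $b_l$;
- (ii) no nonzero $f\in E$ has $\langle fa_ib_l\rangle_w=0$ for all $i,l$.

Condition (i) holds generically, because the functions $1,p_k,1/p_k$ are linearly independent.

For (ii), put $c(\alpha)=\sum_k2^{k-1}\alpha_k$, $a_i=t^{(i-1)c}$ and $b_l=t^{n(l-1)c}$. The numbers $\langle fa_ib_l\rangle_w$ are then the values of the polynomial $F_f(z)=\langle fz^{c}\rangle_w$ at $z=1,t,\dots,t^{n^2-1}$. Choose a basis of $E$ whose polynomials have distinct degrees. By the rearrangement inequality, the determinant of their values at the first $\dim E$ points has a unique term of top degree in $t$. So (ii) holds for large $t$, and hence generically.

Now write $\dot a_i=u_ia_i$ with $u_i\in U$, and write the tangent vector of the column $\mathbb 1_v$ as
$$\kappa_v\mathbb 1_v+\sum_k\epsilon_{vk}\frac{w(v)}{w(v^k)}\mathbb 1_{v^k}.$$
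Use $u'_l$ for the columns $b_l$ and $\kappa'_v,\epsilon'_{vk}$ for the vertex rows in the same way. The cell $(a_i,\mathbb 1_v)$ gives
$$u_i(v)+\kappa_v+\omega(v)+\sum_k\epsilon_{vk}\,p_{ik}^{1-2v_k}=0.\tag{A4}$$

Sum (A4) against any weights on $\mathcal V$ that annihilate $U$. By (i), these weights also annihilate $v\mapsto(1-v_k)\epsilon_{vk}$ and $v\mapsto v_k\epsilon_{vk}$. Both functions are therefore affine on $\mathcal V$. The points of $\mathcal V$ in each facet of the cube affinely span that facet, so these functions are multiples of $1-v_k$ and $v_k$, respectively. Thus $\epsilon_{vk}$ depends only on $k$ and $v_k$. The same holds for $\epsilon'_{vk}$.

When $v,v^k\in\mathcal V$, the cell $(\mathbb 1_v,\mathbb 1_{v^k})$ gives
$$\epsilon'_{vk}\,w(v)+\epsilon_{v^kk}\,w(v^k)=0.$$
Use this at $v=\mathbf 0$ and $v=\mathbf 1-e_k$, and then at $v=e_k$ and $v=\mathbf 1$. By (A3), all $\epsilon$ and $\epsilon'$ vanish.

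Equation (A4) now shows that all $u_i$ equal one function $u$, with $\kappa=-u-\omega$ on $\mathcal V$. Likewise all $u'_l$ equal one function $u'$, with $\kappa'=-u'-\omega$. The cell $(\mathbb 1_v,\mathbb 1_v)$ gives $\kappa+\kappa'+\omega=0$, so $\kappa=u'$ and $\kappa'=u$ on $\mathcal V$. Finally, the cells $(a_i,b_l)$ give $\langle(\omega+u+u')a_ib_l\rangle_w=0$, and (ii) applies. $\square$

The next lemma is a multinomial form of the linear independence of logistic units (Sussmann, 1992).

**Lemma 2.** *Let $M\ge3$. For a nonzero linear functional $\ell$ on $U$ and $c\in\mathbb R^{M-1}$, define*
$$f_{\ell,c}(\beta_1,\dots,\beta_{M-1})=\frac{e^{\ell(\beta_1)+c_1}}{1+\sum_{i\ge1}e^{\ell(\beta_i)+c_i}}.$$
*The functions belonging to distinct pairs $(\ell,c)$ are linearly independent.*

*Proof.* Take finitely many pairs. Choose $u\in U$ at which the distinct functionals among the $\pm\ell$ take distinct values, and put $\beta_1=tu$. Then $f_{\ell,c}=1/(1+e^{-at-b})$, where
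$$a=\ell(u)\ne0,\qquad b=c_1-\log\Big(1+\sum_{i\ge2}e^{\ell(\beta_i)+c_i}\Big).$$
For fixed $\ell$, the function $b$ of $(\beta_2,\dots,\beta_{M-1})$ determines $c$. For two pairs with opposite $\ell$, the sum of their functions $b$ is unbounded below. Hence, for generic $\beta_2,\dots,\beta_{M-1}$, the pairs $(a,b)$ are distinct even up to sign.

In a nontrivial linear relation, take a term with the largest $|a|$. Its complex pole in $t$ with the smallest positive imaginary part is not a pole of any other term. This is a contradiction. $\square$

### Proof of Theorem 1

(a) Suppose that $d+2(M-1)(K+1)>M^2-1$. By the constant rank theorem, through almost every point there is a curve along which $(\pi,B)$ varies and $P$ does not. Generic identifiability therefore requires $(M-K-1)^2\ge K^2+d$. Since $M\ge2$, the claim follows.

(b) Fix $\lambda$ at which the derivative of $\pi$ is injective. Let $E$ be the space of all $\dot\pi/\pi$, and let $n=M-|\mathcal V|$. Give each item its reference option and the vertex options of Lemma 1. Scale the row $\mathbb 1_{\mathbf 0}$ so that the weight $w$ computed from these options satisfies (A3). Then add the rows $\varepsilon a_2,\dots,\varepsilon a_n$ and the columns $\varepsilon b_2,\dots,\varepsilon b_n$.

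Scale the tangent vectors of the added options by $\varepsilon$, divide each equation $\dot P_{il}=0$ by its power of $\varepsilon$, and let $\varepsilon\to0$. The limit is the system of Lemma 1, in which the added options make no contribution to $\omega$.

The reference options are fixed, so $u=u'=0$ and all tangent vectors of options vanish. Then $\omega=\dot\pi/\pi\in E$, so $\dot\pi=0$. Remark 3 completes the proof. $\square$

### Proof of Theorem 2

The nullity of (3) is at least $K+1$ everywhere. By analyticity and the symmetry between the items, there is a closed null set $\mathcal N\subset\Omega$ outside which the hypothesis holds for both rows and columns. Outside $\mathcal N$ the derivative of $P$ is injective. Otherwise a nonzero kernel vector in one position, with zeros elsewhere, would be a nonstandard symmetric family.

*Step 1: competitors lie on analytic branches.* Let $D=\dim\Omega$. Since $P$ is locally Lipschitz, $P(\mathcal N)$ has $D$-dimensional Hausdorff measure zero. Since $P$ is an immersion outside $\mathcal N$, almost no $\eta$ has a competitor in $\mathcal N$.

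Cover $\Omega\setminus\mathcal N$ by countably many open sets $O$ such that $P|_O$ is an embedding and $P(O)$ is the zero set of an analytic map $F_O$ on an open set of tables. On each component of its domain, $F_O\circ P$ either vanishes identically or has a null zero set. Discard these null sets.

For almost every $\eta$, each competitor is then $\Psi(\eta)$, where $\Psi=(P|_O)^{-1}\circ P$ for some $O$. This map is an analytic diffeomorphism near $\eta$ and satisfies $P\circ\Psi=P$.

*Step 2: $\Psi$ is affine in $B$.* The pullbacks under $\Psi$ of the vector fields $\partial_{i,u}$ form a symmetric family at every point near $\eta$. They therefore equal $\partial_{i,\Gamma u}$, where $\Gamma$ is an analytic function with values in $GL(U)$ that does not depend on $i$. The columns give a second such function $\Gamma'$.

Pullbacks of constant vector fields commute. For distinct $i,i'\ge1$, the $\beta_{i'}$-component of $[\partial_{i,\Gamma u},\partial_{i',\Gamma u'}]=0$ reads
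$$(\partial_{i,\Gamma u}\Gamma)\,u'=0.$$
Since $M\ge3$, it follows that $\Gamma$ depends on no $\beta_i$. Brackets of row fields with column fields show in the same way that it depends on no $\beta'_l$. The same is true of $\Gamma'$.

Hence, with $\lambda$ held fixed, $\Psi$ gives a fixed $\bar\pi$ and
$$\bar\beta_i=A\beta_i+c_i,\qquad\bar\beta'_l=A'\beta'_l+c'_l\qquad(i,l\ge1),$$
where $A,A'\in GL(U)$ and $c_i,c'_l\in U$ are constant.

*Step 3: $\Psi$ is a relabeling.* Let $\ell_\alpha$ denote evaluation at $\alpha$, and put $c(\alpha)=(c_i(\alpha))_i$. Equality of $P_{11}$ extends by analyticity to all $B$:
$$\sum_\alpha\pi(\alpha)f_{\ell_\alpha,0}(\beta)f_{\ell_\alpha,0}(\beta')=\sum_\alpha\bar\pi(\alpha)f_{\ell_\alpha A,\,c(\alpha)}(\beta)f_{\ell_\alpha A',\,c'(\alpha)}(\beta').$$
By Lemma 2, distinct products of this form are linearly independent. So there is a bijection $\sigma$ of $\mathcal C$ with
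$$\bar\pi(\sigma\alpha)=\pi(\alpha),\qquad \ell_{\sigma\alpha}A=\ell_{\sigma\alpha}A'=\ell_\alpha,$$
and all $c_i,c'_l$ vanish. Thus $\bar\beta_i\circ\sigma=\beta_i$ and $\bar\beta'_l\circ\sigma=\beta'_l$.

Moreover, $u\circ\sigma^{-1}=Au$ for all $u\in U$. Each coordinate of $\sigma^{-1}$ is therefore a nonconstant affine function with values in $\{0,1\}$, which must be some $\alpha_k$ or $1-\alpha_k$. Hence $\sigma$ is a relabeling. $\square$

### Proof of Theorem 3

We find options on faces at which the only symmetric families are the standard ones. The nullity of (3) is then $K+1$ at nearby points of $\Omega$, and Theorem 2 applies. Fix $\lambda$ as in Definition 1.

Let $\tau=\min(\delta,1/8)$. Choose integers $s,m\ge2$, depending only on $\delta$, with
$$(s+1)2^{-s}<\tau,\qquad(1-2^{-s})^m<2^{-s-1}.\tag{A5}$$
Take disjoint sets $G_1,\dots,G_m$ of $s$ attributes each, and define the faces
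$$F_a=\{\alpha:\alpha_k=0\text{ for all }k\in G_a\},\qquad H_{kk'}=\{\alpha:\alpha_k=\alpha_{k'}=1\},$$
where $k\ne k'$ belong to the same set $G_a$. The faces $F_a$ and $H_{kk'}$ are at distance two when $k,k'\in G_a$. Every other pair of these faces meets in at least $2^{K-2s}$ vertices.

Put
$$n=\max\Big\{2K+1,\ \Big\lceil\sqrt{d+2M(K+1)}\,\Big\rceil\Big\},\qquad N=n+(s+2)(K+2).$$
Place $N$ rows on each $F_a$ and call them *probes*. Place $N$ columns on each $H_{kk'}$. Let all other options be positive.

Under the hypotheses, $N/M$ tends to zero uniformly as $C\to\infty$. For large $C$, the construction is therefore possible and leaves at least $N$ positive nonreference options in each item. For large $C$ we also have
$$(2M+d)K^2<2^{K-2s}.\tag{A6}$$
Below, "generic" refers to options lying on their assigned faces.

**Lemma 3.** *For generic options the following holds. Let $\Phi$ be one of the faces $H_{kk'}$. If a direction has $\dot P_{il}=0$ for all rows $i$ and all columns $l$ on $\Phi$, then $\dot\pi$ and all $\dot x_i,\dot y_l$ vanish on $\Phi$. The same holds for $\Phi=F_a$, with rows and columns exchanged.*

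*Proof.* The argument is the same in both cases, and we write it for columns on $\Phi$. We use a block of the table formed by the reference row, at most $N$ further positive rows, and at most $N$ columns on $\Phi$. One of these columns is singled out and denoted $y_*$. All other nonreference options are called *hidden*.

For a row of the block and an attribute $k$ fixed by $\Phi$, we have $x_i^{[k]}=r_{ik}x_i$ on $\Phi$. Except for the reference row, the restriction $x_i|_\Phi$ and the numbers $r_{ik}>0$ can be chosen freely. For a column of the block, let $\epsilon_{lk}$ be the coefficient of $y_l^{[k]}$ in $\dot y_l$, as in (A1). The equations of the block are
$$\sum_{\Phi}w\,(\dot x_iy_l+x_i\dot y_l+\omega x_iy_l)+\sum_k\epsilon_{lk}r_{ik}\sum_\Phi w^{[k]}x_iy_l=0.\tag{A7}$$
Their unknowns are the $\epsilon_{lk}$ and the restrictions to $\Phi$ of $\dot\pi$ and of all $\dot x_i,\dot y_l$. We exhibit a limiting system with only the zero solution.

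Multiply all options of the block except $x_0$ and $y_*$ by $\varepsilon$, and pass to the limit as in Theorem 1(b). The equations keep the form (A7), but the scaled options drop out of $Z,Z',\dot Z,\dot Z'$. From now on these symbols, and $w$ and $\omega$, have their limiting meanings.

*Choice of $y_*$ and the hidden options.* We claim that generically:

- (i) If $u'\in U$ and
$$\frac{\dot\pi}{\pi}+u'\Big(1-\frac{y_*}{Z'}\Big)-\sum_{\rm hidden}\frac{\dot x_i}{Z}-\sum_{\rm hidden}\frac{\dot y_l}{Z'}=0\quad\text{on }\Phi,\tag{A8}$$
then $\dot\pi$, $u'$ and every hidden $\dot x_i,\dot y_l$ vanish on $\Phi$.
- (ii) The weight $w$ satisfies (A3) on the cube $\Phi$, and $w^{[k]}/w$ is not affine on $\Phi$ for any $k$ fixed by $\Phi$.

For (ii), move $y_*$ to $t\mathbb 1_v$, where $v$ is the origin of $\Phi$. Varying $t$ changes only $w(v)$. For all but finitely many $t$, this gives (A3) and a nonzero mixed second difference of each $w^{[k]}/w$ at $v$.

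For (i), scale the hidden options toward zero and $y_*$ toward infinity. After the unknowns are rescaled, (A8) tends to
$$\dot\pi/\pi+u'/y_*-\sum\dot x_i-\sum\dot y_l/y_*=0\quad\text{on }\Phi.$$
Options at distance two from $\Phi$ contribute no unknowns. The other terms after the first lie in the tangent spaces, within the product functions on $\Phi$, at the points $1/y_*$, $x_i|_\Phi$ and $y_l|_\Phi/y_*$. There are at most $2M$ such points. They vary independently, each on a face with at least $2^{K-2s}$ vertices.

Choose a set $S\subset\Phi$ of at most $d$ vertices whose values determine $\dot\pi|_\Phi$. A ball of radius two has at most $K^2$ vertices. By (A6), we can therefore move the points, one at a time, to vertices at distance at least three from each other and from $S$. Their tangent spaces then have disjoint supports that miss $S$. Evaluation on $S$ gives $\dot\pi|_\Phi=0$, and every other term must vanish as well. This proves (i).

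*Choice of the block.* Fix $y_*$ and the hidden options so that (i) and (ii) hold. Let $E$ be the span, on $\Phi$, of $U$ and all possible functions $\omega$. Then $\dim E\le d+2M(K+1)\le n^2$.

Include in the block the rows and columns given by Lemma 1 for the cube $\Phi$, with the limiting values $r_{ik}=0$. That lemma gives affine $u,u'$ such that, for these options,
$$\dot x_i=ux_i,\qquad\dot y_l=u'y_l,\qquad\omega=-u-u'\qquad\text{on }\Phi.$$
The cells formed by $y_*$ and the vertex rows give $\dot y_*=u'y_*$ on $\Phi$.

For each $k$ fixed by $\Phi$, add $K+2$ rows with generic restrictions to $\Phi$, with $r_{ik}=1$, and with their other $r$-values zero. The block still has at most $N$ nonreference rows and at most $N$ columns. For the added rows write $\dot x_i=(u+h_i)x_i$ on $\Phi$, with $h_i$ affine. Equation (A7) becomes
$$\sum_\Phi(h_iw+\epsilon_{lk}w^{[k]})\,x_iy_l=0.\tag{A9}$$

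The vertex columns show that all these $h_i$ equal one function $h$. For the column $y_*$, the function $(hw+\epsilon_{*k}w^{[k]})y_*$ lies in a fixed space of dimension at most $K+2$. It is orthogonal to $K+2$ generic product functions, and product functions span all functions on $\Phi$. Hence it is zero. By (ii), $\epsilon_{*k}=0$ and $h=0$. Then (A9) gives $\epsilon_{lk}=0$ for all $l$.

Since $\dot x_0=0$, the cells formed by the reference row and the vertex columns give $u=0$. Thus $\omega+u'=0$ on $\Phi$, which is (A8). By (i), all unknowns vanish. Remark 3 proves the lemma. $\square$

Now take a symmetric family at generic options.

*Step 1: the direction attached to a probe moves only probes.* Let row $i$ lie on $F_a$, and let column $l$ lie on $H_{kk'}$ with $k,k'\in G_a$. These faces are at distance two. By (A1) and (A2), $\dot P_{il}=0$ in every direction. Symmetry then gives
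$$\dot P^{(i)}_{i'l}=\dot P^{(i')}_{il}=0\qquad\text{for every row }i'.$$

By Lemma 3, all components of $\dot\eta^{(i)}$ vanish wherever at least two attributes of $G_a$ equal one. By (A5), the remaining profiles make up a fraction less than $\tau$ of $\mathcal C$.

A nonzero $\dot\pi$ is nonzero on a fraction at least $\delta$. By (A1), a nonzero tangent vector of a column or of a positive row is nonzero on a fraction at least $1/8$. All these components are therefore zero.

*Step 2: these directions are standard.* We bound the generic nullity of the equations (3) between distinct probes, in the unknowns left by Step 1.

Multiply all probes and all nonreference columns by $\varepsilon$. Write the component of $\dot\eta^{(i)}$ at probe $i$ as $\mu_i\in T_{x_i}$, and its component at a probe $i'\ne i$ as $\varepsilon\xi_{ii'}$ with $\xi_{ii'}\in T_{x_{i'}}$. As $\varepsilon\to0$, the rescaled equations tend to
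$$\Big\langle\Big(\xi_{ii'}-\xi_{i'i}-\frac{\mu_ix_{i'}-\mu_{i'}x_i}{Z_0}\Big)y_l\Big\rangle_{\pi/Z_0}=0,$$
where $Z_0$ is the sum of the positive rows.

The numerator lies in $T_{x_ix_{i'}}$. The expression in parentheses therefore lies in a space of dimension at most $3(K+1)\le N$ that does not depend on the columns. The generic positive columns force it to vanish:
$$Z_0\xi_{ii'}-Z_0\xi_{i'i}=\mu_ix_{i'}-\mu_{i'}x_i.\tag{A10}$$

Generically the sum $Z_0T_{x_{i'}}+Z_0T_{x_i}+T_{x_ix_{i'}}$ is direct. To see this, let one positive row $z$ dominate $Z_0$. The three spaces tend to the tangent spaces at $zx_{i'}$, $zx_i$ and $x_ix_{i'}$. These points vary independently on their faces, because the pairwise sums of three logits can be prescribed freely. They can therefore be moved to vertices at mutual distance at least three.

So (A10) gives $\xi_{ii'}=0$ and
$$\mu_ix_{i'}=\mu_{i'}x_i.\tag{A11}$$

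Let probe $i$ lie on $F_a$ and let $k\in G_a$. Evaluate (A11) at $e_k$, with $i'$ on a different face $F_b$. This gives $\mu_i(e_k)=0$, so $\mu_i$ has no $x_i^{[k]}$ term. Thus $\mu_i=u_ix_i$ with $u_i\in U$. By (A11), $u_i$ and $u_{i'}$ agree where their faces meet.

Each of $\mathbf 0,e_1,\dots,e_K$ lies in some $F_a$, so the values of the $u_i$ at these points define a single $u\in U$. Those points that lie in $F_a$ affinely span $F_a$. Hence $\mu_i=ux_i$ for every probe.

The limiting nullity is therefore $K+1$. The standard families already supply $K+1$ independent solutions, so generically there are no others.

*Step 3: the remaining directions.* Subtract a standard family, so that $\dot\eta^{(i)}=0$ for every probe $i$. For any other row $i'$, symmetry gives $\dot P^{(i')}_{il}=0$ for all probes $i$ and all columns $l$.

By Lemma 3, all components of $\dot\eta^{(i')}$ vanish on $\bigcup_aF_a$. By (A5), its complement is a fraction less than $2^{-s-1}$ of $\mathcal C$. By (A1) and Definition 1, every nonzero component is nonzero on at least that fraction. Hence $\dot\eta^{(i')}=0$, and the original family is standard. $\square$

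### Proof of Theorem 4

(a) Because $x_iy_l$ is a product function, an attribute is independent of the others in the posterior exactly when it is so under the distribution proportional to $w$.

*Sufficiency.* The rank assumption implies that the rows span all functions on $\mathcal C$, and so do the columns. Thus $P$ has rank $2^K$. Any competitor therefore satisfies
$$\bar x_i=gx_i,\qquad\bar y_l=hy_l,\qquad g^\top\operatorname{diag}(\bar w)\,h=\operatorname{diag}(w)\tag{A12}$$
for invertible linear maps $g$ and $h$.

Product functions are the common zeros of certain quadratic forms $q$, namely the $2\times2$ minors of their flattenings. Put $x(t)=\prod_kt_k^{\alpha_k}$. The polynomial $q(gx(t))$ has degree at most two in each $t_k$ and vanishes at every $t=(p_{i1},\dots,p_{iK})$. By the rank assumption, it vanishes identically.

The form of such maps $g$ is classical (Westwick, 1967), and the argument is short. By Gauss's lemma,
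$$gx(t)=c(t)\bigotimes_k\big(a_k(t),b_k(t)\big),$$
with $c$ a polynomial and each pair of polynomials coprime. All entries have degree at most one in each variable, so each variable occurs in at most one factor. No pair is constant, because $g$ is invertible. Hence $g$ is a Kronecker product of $2\times2$ matrices composed with a permutation of the attributes. The same holds for $h$.

Let $D_k$ denote multiplication by $\alpha_k$. Each of $\xi=g^{-1}D_kg$ and $\xi'=h^{-1}D_kh$ acts on a single attribute. By (A12),
$$\xi^\top\operatorname{diag}(w)=\operatorname{diag}(w)\,\xi'.$$
Suppose that $\xi$ acts on attribute $k'$ and has a nonzero off-diagonal entry. Then $\xi'$ also acts on $k'$, and $w(\alpha^{k'})/w(\alpha)$ does not depend on the other attributes. This is the excluded independence.

So every $g^{-1}D_kg$ is diagonal, and $g$ is a scaled permutation matrix. Since $g1=1$, it is a relabeling. The same holds for $h$. By (A12), the two relabelings coincide and carry $w$ to $\bar w$, and hence $\pi$ to $\bar\pi$.

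*Necessity.* Let attribute $k$ be independent of the others under $w$, with odds $\rho$. If a row and a column have $k$th factors $(a_0,a_1)$ and $(b_0,b_1)$, these enter $P$ only through
$$a_0b_0+\rho a_1b_1=(a_0+\varepsilon\rho a_1)\,b_0+\rho a_1(b_1-\varepsilon b_0).$$
Make this substitution in all options, and restore $x_0=y_0=1$ by absorbing factors into $w$. For small $\varepsilon$ this gives valid parameters with the same table. It replaces $p_{ik}$ by $p_{ik}(1+\varepsilon\rho)/(1+\varepsilon\rho p_{ik})$, which varies with $\varepsilon$ when $p_{ik}\ne1$. The rank assumption guarantees such an $i$.

Finally, fix $\pi$ and let $M\ge3^K$. The rank assumption holds generically, because distinct monomials are linearly independent. Condition (A3) also holds generically, as one sees by moving an option to $t\mathbb 1_{\mathbf 0}$. It excludes independence of every attribute.

(b) We use the principle that one additional generic measurement can remove a finite ambiguity (cf. Breiding et al., 2023). Drop the normalization of $P$, and take $w>0$ and the exponentiated coefficients as free coordinates. All maps below are then semialgebraic.

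We use two standard facts (Bochnak et al., 1998). A semialgebraic set of positive measure has interior points. For a semialgebraic map on a domain of dimension $D$, the finite fibers have bounded size and the values with infinite fibers form a set of dimension less than $D$.

Let $\zeta$ consist of $w$ and the first $M-1$ options of each item, and let $(x,y)$ be the last row and column. The leading $(M-1)\times(M-1)$ block of $P$ depends only on $\zeta$. By Theorem 1(b), for almost every $\zeta$ this block has injective derivative and only finitely many preimages $\bar\zeta$. Fix such a $\zeta$ that also satisfies (A3), and fix one $\bar\zeta$.

The map $x\mapsto(\langle xy_l\rangle_w)_{l<M-1}$ has injective derivative at $x_1$, and hence almost everywhere. So, for almost every $x$, only boundedly many options $\bar x$ give the same values under $\bar\zeta$. Ordering them lexicographically gives finitely many semialgebraic functions $\bar x(x)$. The same holds for $\bar y(y)$.

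Suppose that, for a set of $(x,y)$ of positive measure, some $(\bar\zeta,\bar x,\bar y)$ gives the same table as $(\zeta,x,y)$ without being a relabeling of it. Then one pair of these functions does so throughout a product of open sets $O\times O'$.

Append $3^K$ generic rows from $O$ and $3^K$ generic columns from $O'$ to $\zeta$, and append their images to $\bar\zeta$. The enlarged tables agree in every cell. After a common normalization, part (a) shows that the two parameter sets differ by a relabeling. This is a contradiction, and Fubini's theorem completes the proof. $\square$

### Proof of Corollary 1

The lower bounds follow from Theorem 1(a). For large $K$, the upper bounds in cases 1 and 2 follow from Theorem 3 and Examples 1 and 2, with $M=\lceil C(K+\sqrt d)\rceil$. For the finitely many remaining $K$, Theorem 4(a) gives $M^*(K)\le3^K$. The upper bound in case 3 is Theorem 4(b). $\square$
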